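\documentclass{article}
\usepackage[a4paper, total={6in, 8.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,multirow}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\def\va{{\mathbf{a}}}
\def\vc{{\mathbf{c}}}
\def\vd{{\mathbf{d}}}
\def\ve{{\mathbf{e}}}
\def\vu{{\mathbf{u}}}
\def\vv{{\mathbf{v}}}
\def\vz{{\mathbf{0}}}
\def\vS{{\mathbf{S}}}
\def\g{{\mathbf{g}}}
\def\h{{\mathbf{h}}}
\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\A{{\mathbf{A}}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Step}{\mathrm{Step}}

\title{Online Convex Optimization over Polytopes\\ at a Fraction of the Cost of an Oracle Call}
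\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-free algorithms for online convex optimization typically make about one call per round to a linear optimization oracle or a separation oracle. For a set in $\reals^n$ described by $m$ vertices or $m$ halfspaces, one such call takes $mn$ operations. We show that $\tO(m+n)$ amortized operations per round suffice, with no preprocessing, for nonsmooth losses chosen by an adaptive adversary. Over the convex hull of $m$ points we obtain the optimal $O(\sqrt{T})$ adaptive regret. Over the intersection of a ball with $m$ halfspaces we obtain $O(\kappa\sqrt{T})$ adaptive regret, where $\kappa$ is the ratio between the outer and inner radii. This is the bound that Garber and Kretzu obtain with $mn$ operations per round. Using $\tO(\kappa^2(m+n))$ operations per round reduces it to $O(\sqrt{T})$. The guarantees hold with high probability and include exact feasibility of every point played. We also prove that, for both descriptions, the resulting tradeoff between the regret and the number of entries of the description that are read is optimal up to logarithmic factors.
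\end{abstract}

\section{Introduction}
This paper is about the running time of \textit{projection-free} algorithms for Online Convex Optimization (OCO). These algorithms replace the projection step of Online Gradient Descent (OGD) \cite{Zinkevich} with calls to a linear optimization oracle (LOO) \cite{HK12,GK22} or a separation oracle (SO) \cite{GK22,Mhammedi22,Mhammedi24}. Their efficiency is measured by the number of calls, and a constant number per round is usually the goal. We are interested in sets for which even one call per round is the bottleneck.

The setting is as follows. In each round $t\in[T]$ the learner plays a point $\x_t$ in a convex set $\mK\subset\reals^n$. An adversary, who may look at $\x_1,\dots,\x_t$, then chooses a convex loss $f_t$, and the learner receives a subgradient $\g_t\in\partial f_t(\x_t)$. We measure performance by the adaptive regret \cite{HS09},
\begin{align*}
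\textrm{Adaptive Regret}=\max_{[s,e]\subseteq[T]}\Big\{\sum_{t=s}^e f_t(\x_t)-\min_{\vu\in\mK}\sum_{t=s}^e f_t(\vu)\Big\}.
\end{align*}
The standard regret is the term $[s,e]=[1,T]$.

Garber and Kretzu \cite{GK22} combined OGD with \textit{infeasible projections}, which pull the iterate towards $\mK$ by short steps along separating hyperplanes. With $O(T)$ oracle calls they obtain adaptive regret $O(T^{3/4})$ from a LOO and $O(\kappa\sqrt{T})$ from a SO, where $\kappa$ is the ratio between the radii of an outer and an inner ball of $\mK$. One of their motivating examples is a polytope with $m$ facets, for which they ask that $m$ be moderate. Indeed, a SO call then multiplies an $m\times n$ matrix by a vector, while everything else in the algorithm takes $O(n)$ time per round. Yet consecutive calls are made at points only about $T^{-1/2}$ apart, so most of this work appears to be repeated. This suggests the following question.
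\begin{center}
\textit{Can a learner remain feasible and have $\sqrt{T}$ adaptive regret while spending, per round, only the time needed to read a few rows and columns of the matrix that describes the set?}
\end{center}
One could call the oracle once every $\min\{m,n\}$ rounds, but this multiplies a $\sqrt{T}$ regret bound by $\sqrt{\min\{m,n\}}$. One could also estimate the matrix-vector product by sampling columns, as the sublinear-time offline algorithms of \cite{GK95,CHW} do. However, the accuracy needed is about $T^{-1/2}$, which takes about $T$ samples per call. The offline algorithms manage with one sample per iteration because only the \textit{average} of their iterates has to be good. An online learner has to be feasible, and is charged a convex loss, at each iterate.

\paragraph*{Two descriptions of a polytope:} Let $\A\in\reals^{m\times n}$ have rows $\va_1,\dots,\va_m$, and let $\ball$ be the Euclidean unit ball. We study one explicit description for each of the two oracles:
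\begin{align*}
\mK_V&=\mathrm{conv}\{\va_1,\dots,\va_m\}, && \|\va_i\|\le R,\\
\mK_H&=\{\x\in R\ball~|~\va_i^\top\x\le 1\ \ \forall i\in[m]\}, && \|\va_i\|\le 1/r,\quad \kappa:=R/r\ge1.
\end{align*}
The norm condition for $\mK_H$ says exactly that $r\ball\subseteq\mK_H$, which is the assumption made in \cite{GK22}. For $\mK_V$ we assume no inner ball. A LOO for $\mK_V$ and a SO for $\mK_H$ each cost one product with $\A$.

\paragraph*{Contributions:} We answer the question positively for both descriptions. Treating $R$ and the Lipschitz constant as fixed, our results are as follows (see also Table \ref{table:comp}).
\begin{enumerate}
\item For $\mK_V$ we give an algorithm with $O(\sqrt{T})$ adaptive regret and total running time $\tO((m+n)T)$. The regret bound has no dependence on $m$ or $n$. The main component is a version of exponential weights which, against an adaptive adversary, changes only $\tO(1)$ coefficients of its convex combination per round on average, up to normalization.
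\item For $\mK_H$ and any $k\ge1$ we give an algorithm with $O(\sqrt{T}+\kappa\sqrt{T/k})$ adaptive regret and total running time $\tO(k(m+n)T)$. The main component is a damped version of OGD whose regret bound has a negative term that pays for the error of tracking all constraints by sampling.
\item We show that regret $\varepsilon T$ requires reading $\Omega(\min\{mn,(m+n)\kappa^2/\varepsilon^2\})$ entries of $\A$, with $\kappa$ replaced by $1$ for $\mK_V$. Our algorithms match this up to logarithmic factors.
\end{enumerate}
Both algorithms use $\tO(m+n)$ memory in addition to $\A$. They are randomized, and their running times are amortized over the rounds. Writing down the plays takes $nT$ time, so by the third item the time $\tO((m+n)T)$ is nearly optimal for the stated regret whenever $n\ge\min\{m,T\}$. We do not know whether it is optimal for smaller $n$.

\begin{table}[!ht]\renewcommand{\arraystretch}{1.15}
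\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Set & Objective & Reference & Regret & Time per round\\ \hline
\multirow{3}{*}{$\mK_V$} & adaptive regret & \cite{GK22} (LOO) & $T^{3/4}$ & $mn$\\ \cline{2-5}
 & regret & exponential weights \cite{FS97} & $\sqrt{T\log m}$ & $mn$\\ \cline{2-5}
 & adaptive regret & Theorem \ref{thm:V} & $\sqrt{T}$ & $\tO(m+n)$\\ \hline
\multirow{4}{*}{$\mK_H$} & adaptive regret & \cite{GK22} (SO) & $\kappa\sqrt{T}$ & $mn$\\ \cline{2-5}
 & regret & \cite{Mhammedi24} (SO) & $\tO(\sqrt{nT}+\kappa n)$ & $\tO(mn+n^2)$\\ \cline{2-5}
 & adaptive regret & Theorem \ref{thm:H} & $\kappa\sqrt{T}$ & $\tO(m+n)$\\ \cline{2-5}
 & adaptive regret & Theorem \ref{thm:H} & $\sqrt{T}$ & $\tO(\kappa^2(m+n))$\\ \hline
\end{tabular}
\caption{Regret and amortized running time, with each oracle call implemented by a product with $\A$. Constant factors are omitted.}\label{table:comp}
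\end{center}
\end{table}

The closest earlier work is on offline problems. Clarkson, Hazan and Woodruff \cite{CHW}, following Grigoriadis and Khachiyan \cite{GK95}, solve margin problems to accuracy $\varepsilon$ in $\tO((m+n)/\varepsilon^2)$ time and prove matching lower bounds. We use their estimator, and our lower bounds adapt their idea of planting single entries. If the losses are linear and are fixed before the play is drawn, their method already handles $\mK_V$, by playing one random vertex per round. This fails for convex losses, for instance for $f(\x)=\|\x\|$ on the simplex. Carmon, Jambulapati, Jin and Sidford \cite{CJJS} maintain $\A\y$ to accuracy $\varepsilon$ along a path of length $P$ in time $\tO(mn+m(P/\varepsilon)^2)$, using reference points at several scales. For OGD, where $P\approx\sqrt{T}$ and $\varepsilon\approx T^{-1/2}$, this bound is $mT^2$. We also use several scales, but we modify the learner so that its movement pays for itself. Hashing has been used, after preprocessing, to speed up the LOO in offline Frank-Wolfe methods \cite{XSS}. Finally, the rate $T^{3/4}$ was recently shown to be optimal in high dimension for learners that see the set only through $O(T)$ LOO calls \cite{Sinha,Aggarwal,WGKT}. Our algorithm for $\mK_V$ is outside that model, although it is much cheaper than one LOO call per round.

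\section{Preliminaries}

\subsection{Notation, assumptions and model of computation}
Norms are Euclidean unless marked otherwise, $\Pi$ is the projection onto $\ball$, and $\ve_1,\dots,\ve_n$ is the standard basis. All subgradients have norm at most $G$. The horizon $T\ge2$ and the parameters $G,R,r$ are known. In algorithms and proofs we rescale so that $G=R=1$. The rows of $\A$ then have norm at most $1$ for $\mK_V$ and at most $\kappa$ for $\mK_H$.

Reading an entry of $\A$, drawing a uniform number in $[0,1]$, and an operation on real numbers (including rounding, square root and exponential) each take unit time. The notation $\tO$ hides factors polylogarithmic in the parameters of the statement, including the inverse of the failure probability $\delta$. We make no attempt to optimize these factors.

\subsection{Basic algorithmic tools}

\subsubsection{Gradient steps}
For $\vu\in\ball$, $\eta>0$ and any $\y,\h\in\reals^n$, since $\Pi$ is nonexpansive,
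\begin{align}\label{eq:ogd}
\|\Pi(\y-\eta\h)-\vu\|^2\le\|\y-\vu\|^2-2\eta\,\h^\top(\y-\vu)+\eta^2\|\h\|^2 .
\end{align}
By convexity of the losses, to bound the adaptive regret it suffices to bound $\sum_{t\in I}\g_t^\top(\x_t-\vu)$ for all intervals $I$ and all $\vu\in\mK$.

\subsubsection{Matrix-vector products via column sampling}
Fix $\zeta\in(0,1)$ and let $q=\lceil8\ln(m/\zeta)\rceil$. For $\vd\in\reals^n$ and an integer $k\ge1$, the vector $\Est(\vd,k)\in\reals^m$ is computed as follows \cite{CHW}. If $\vd=\vz$ it is zero. Otherwise draw $4kq$ independent indices, where $c\in[n]$ has probability $d_c^2/\|\vd\|^2$. Each index $c$ gives the vector $(\|\vd\|^2/d_c)\A\ve_c$. Average these vectors in $q$ groups of size $4k$, and return the coordinate-wise median of the averages.

\begin{lemma}\label{lem:est}
Suppose the rows of $\A$ have norm at most $\alpha$. Then $\Est(\vd,k)$ takes $O(n+mkq)$ time, and with probability at least $1-\zeta$ it satisfies $\|\Est(\vd,k)-\A\vd\|_\infty\le\alpha\|\vd\|/\sqrt{k}$.
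\end{lemma}
The standard proof is in the appendix. A call is \textit{accurate} if this inequality holds. Every call uses fresh randomness, so the lemma applies conditionally on the past, however $\vd$ was chosen.

\subsubsection{Dyadic decomposition of time}
We estimate prefix sums as in the binary tree mechanism \cite{DNPR}. For an integer $t\ge1$ let $\nu(t)$ be the largest $j$ such that $2^j$ divides $t$, and let $\pi(t)=t-2^{\nu(t)}$. Let $\mP(t)$ be the set of positive terms of the sequence $t,\pi(t),\pi(\pi(t)),\dots$, and let $\mP(0)=\emptyset$.

\begin{observation}\label{obs:dyadic}
\begin{enumerate}
\item The function $\nu$ is injective on $\mP(t)$, and $\rho\in\mP(t)$ if and only if $\rho\le t<\rho+2^{\nu(\rho)}$.
\item If $s\le t$ and $(s,t]$ contains no multiple of $2^j$, then $\mP(s)$ and $\mP(t)$ have the same elements $\rho$ with $\nu(\rho)\ge j$.
\item If $L=\lfloor\log_2N\rfloor+1$, then $\sum_{t=1}^N2^{\nu(t)}\le NL$. Also, $\sum_{l<j}2^{l/2}\le\frac52\,2^{j/2}$ for all $j$.
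\end{enumerate}
\end{observation}
The first two items hold because $\pi$ clears the lowest nonzero binary digit. For the third, at most $N/2^l$ integers in $[N]$ have $\nu(t)=l$, and the last sum is geometric.

\section{An Algorithm for Polytopes Given by Vertices}
In this section $\mK=\mK_V$. We first construct a fast learner for linear losses with $\tO(\sqrt{T})$ regret. We then use it in place of the LOO to pull the iterates of OGD towards $\mK$.

\subsection{Exponential weights with few coefficient changes}
Exponential weights changes all $m$ coefficients of its play in every round, and each change costs $O(n)$ time. We split the weight of each vertex into nonnegative \textit{stakes} of geometrically increasing size, where larger stakes change less often, and we keep only a random sample of the stakes. The adversary can force the large stakes to change often, by moving the scores of the vertices steadily in one direction. We therefore add a small bet on such trends, and its winnings bound the number of changes.

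For a horizon $H$ and a failure probability $\delta$, set
\begin{align*}
L=\lfloor\log_2H\rfloor+1,\quad \theta=\frac{2^{-15}}{L},\quad \eta=\frac{\theta\,2^{-L/2}}{10},\quad \mu_j=2^{(j-L)/2},\quad \beta_j=\frac{\mu_j}{32}\quad(0\le j\le L).
\end{align*}
We round each coordinate of each loss vector $\g_t\in\ball$ towards zero to a multiple of $1/(nH)$. This changes the regret by at most $2$, so from now on we assume that $\g_t$ has this form.

\paragraph*{Scores:} Let $\lambda_t=\lfloor H\g_t^\top\x_t\rfloor/H\in[-1,1]$. Using $\Est$ with $\zeta=\delta/(2H)$, let $\vS_0=\vz$ and
\begin{align}\label{eq:S}
\vS_t=\vS_{\pi(t)}+\Est\Big(\sum\nolimits_{\pi(t)<s\le t}\g_s,\ 2^{\nu(t)}\Big).
\end{align}
The true score, the estimated score and the weight of vertex $i$ at time $t$ (that is, after round $t$) are
\begin{align*}
z_t(i)=\eta\sum_{s\le t}(\lambda_s-\va_i^\top\g_s),\qquad \hat z_t(i)=\eta\Big(\sum_{s\le t}\lambda_s-\vS_t(i)\Big),\qquad w_t(i)=\frac{\exp(\hat z_t(i))}{m}.
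\end{align*}
The algorithm never computes $z_t$. We omit $i$ when it is clear from the context.

\paragraph*{Episodes:} Each vertex has one open \textit{episode} at each level $j\in\{0,\dots,L\}$. Let $s_j$ denote its start time, initially $0$. At time $t\ge1$ the \textit{reset level} of the vertex is the largest $j$ such that
\begin{align}\label{eq:reset}
j\le\nu(t)\qquad\text{or}\qquad|\hat z_t-\hat z_{s_j}|>\beta_j .
\end{align}
The episodes of the vertex at this level and at all lower levels end at time $t$, and new ones start at time $t$. An episode with start $s$ and end $s'$ is \textit{active} in rounds $s+1,\dots,s'$. By \eqref{eq:reset}, if its level is $j$, then
\begin{align}\label{eq:inside}
|\hat z_t-\hat z_s|\le\beta_j\ \text{ for } s\le t<s',\qquad\text{and } (s,s'-1]\text{ contains no multiple of }2^j .
\end{align}
When an episode $E$ of level $j$ starts, it receives a \textit{volume} $v_E=\mu_j^2w_{s_j}$ and a \textit{stake}
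\begin{align}\label{eq:stake}
b_E=\begin{cases}(2-j/L)(w_{s_j}-w_{s_{j+1}})+8(\beta_{j+1}w_{s_{j+1}}-\beta_jw_{s_j}), & j<L,\\ (1-8\beta_L)w_{s_L}, & j=L,\end{cases}
\end{align}
where the start times are those after the reset. Neither $s_j$ nor $s_{j+1}$ changes while $E$ is open.

\paragraph*{Sampling:} The \textit{transcript} of a run lists $\lambda_1,\dots,\lambda_H$ and, for each call $\Est(\vd,\cdot)$, the number $\|\vd\|^2$ and the sampled pairs $(c,d_c)$. Given $\A$, it determines all estimated scores, episodes, volumes and stakes. There are at most $4qHL$ pairs by Observation \ref{obs:dyadic}. Also, $nH\vd$ is an integer vector of norm at most $nH^2$. Hence there are at most $2^B$ transcripts, where $B=O(qHL\log(2nH))$. Set
\begin{align*}
\Lambda=B+\ln(4H/\delta),\qquad M=\Lambda/\theta^2=\tO(H),\qquad p_E=\min\{1,Mv_E\}.
\end{align*}
Let $U_{i,j,s}$ be independent and uniform in $[0,1]$, drawn when needed. The episode $E$ of vertex $i$, level $j$ and start $s$ is \textit{kept} if $U_{i,j,s}\le p_E$. We write $\chi_E$ for the indicator of this event and $\va_E$ for $\va_i$.

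\begin{algorithm}[!ht]
\KwData{matrix $\A$, horizon $H$, failure probability $\delta$}
Start an episode for every vertex and level, and decide which are kept\\
\For{$t=1,\dots,H$}{
 Let $W=\sum_E b_E/p_E$ and $\mathbf{Y}=\sum_E(b_E/p_E)\va_E$, summing over the kept open episodes\\
 Play $\x_t=\mathbf{Y}/W$ (or $\va_1$ if $W=0$) and observe $\g_t$\\
 Compute $\lambda_t$, $\vS_t$, $\hat z_t$ and $w_t$\\
 If $t<H$, reset the episodes of each vertex by \eqref{eq:reset}, and decide which new ones are kept\\
 \textbf{Note:} $W$ and $\mathbf{Y}$ are updated only when a kept episode starts or ends.
}
\caption{Exponential weights with sampled stakes}\label{alg:EW}
\end{algorithm}

\begin{lemma}\label{lem:EW}
Algorithm \ref{alg:EW} always plays points of $\mK_V$. Against any adaptive adversary, with probability at least $1-\delta$, it keeps $\tO(H)$ episodes, runs in $\tO((m+n)H)$ time, and satisfies
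\begin{align*}
\max_{\vu\in\mK_V}\sum_{t=1}^H\g_t^\top(\x_t-\vu)=O\big(\sqrt{H}\log(2H)\log(2m)\big).
\end{align*}
\end{lemma}

The proof uses two auxiliary lemmas. The first holds for every sequence of estimated scores.

\begin{lemma}\label{lem:stakes}
An episode $E$ of level $j$ and start $s$ satisfies $0\le b_E\le\mu_jw_s$. The stakes of the episodes of a vertex that are active in round $t$ sum to
\begin{align}\label{eq:total}
\alpha\, w_{t-1}+\frac1L\sum_{j=1}^L(w_{t-1}-w_{s_j}),\qquad\text{where }\alpha:=1-8\beta_0\in[3/4,1].
\end{align}
\end{lemma}
\begin{proof}
For $j=L$ we have $b_E=\frac34w_s$ and $\mu_L=1$. For $j<L$ write $w'=w_{s_{j+1}}$ and $\beta=\beta_{j+1}=\sqrt2\beta_j\le1/32$. By \eqref{eq:inside}, $|\ln(w_s/w')|\le\beta$, and so $-\beta w'\le w_s-w'\le2\beta w'$. Therefore
\begin{align*}
b_E\ge-2\beta w'+8\beta w'\Big(1-\frac{\exp(1/32)}{\sqrt2}\Big)\ge0,\qquad
b_E\le12\beta w'\le\frac{12\sqrt2\exp(1/32)}{32}\mu_jw_s\le\mu_jw_s .
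\end{align*}
For the sum, write $2-j/L=1+(L-j)/L$. All terms of \eqref{eq:stake} other than those with the coefficient $(L-j)/L$ telescope to $(1-8\beta_0)w_{s_0}$. Moreover, $\sum_{j<L}(L-j)(w_{s_j}-w_{s_{j+1}})=\sum_{j=1}^L(w_{s_0}-w_{s_j})$. Finally $s_0=t-1$, because level $0$ is reset at every time.
\end{proof}

For $\tau\in[H]$ let $\mE_\tau$ be the set of episodes, of all vertices, that start before time $\tau$, with end times later than $\tau$ replaced by $\tau$. Let $V_\tau=\sum_{E\in\mE_\tau}v_E$. For $E\in\mE_\tau$ with start $s$ and end $s'$ define
\begin{align*}
\rho_E=\hat z_{s'-1}-\hat z_s,\qquad X_E=b_E\rho_E-\theta v_E .
\end{align*}
By \eqref{eq:inside} and Lemma \ref{lem:stakes}, $|X_E|\le(1/32+\theta)v_E\le v_E$.

The adversary can learn from the plays which episodes are kept. The second lemma deals with this by a union bound over transcripts, as in description-length arguments for adaptive data analysis \cite{DFHPRR}.

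\begin{lemma}\label{lem:sample}
With probability at least $1-\delta/2$,
\begin{align*}
\sum_{E\in\mE_H}\chi_E\le2MV_H+\Lambda\qquad\text{and}\qquad
\forall\tau\in[H]:\ \sum_{E\in\mE_\tau}X_E\le\sum_{E\in\mE_\tau}\frac{\chi_E}{p_E}X_E+\theta V_\tau+\theta .
\end{align*}
\end{lemma}
\begin{proof}
Fix a possible transcript, without conditioning on its being the actual one. Its episodes and the numbers $X_E,v_E,p_E$ are deterministic, and the indicators $\chi_E$ defined from the variables $U_{i,j,s}$ are independent.

We have $\E\exp(\chi_E)\le\exp(2p_E)\le\exp(2Mv_E)$. By Markov's inequality the first bound fails with probability at most $\exp(-\Lambda)$.

Now fix $\tau$ and let $Y_E=(1-\chi_E/p_E)X_E$, which has mean zero. If $p_E=1$ then $Y_E=0$. Otherwise $|Y_E|\le v_E/p_E=1/M$ and $\E Y_E^2\le v_E^2/p_E=v_E/M$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get $\E\exp(\theta MY_E)\le\exp(\theta^2Mv_E)$. Hence $\sum_EY_E>\theta V_\tau+\theta$ has probability at most $\exp(-\theta^2M)=\exp(-\Lambda)$.

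As $2^B(H+1)\exp(-\Lambda)\le\delta/2$, with the stated probability the bounds hold for all transcripts at once, and in particular for the actual one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:EW}]
The plays are feasible because the stakes are nonnegative. With probability at least $1-\delta$, all calls to $\Est$ are accurate and the conclusion of Lemma \ref{lem:sample} holds. We assume this from now on. Let $\Phi_t=\sum_iw_t(i)$ and $\Phi^*=\max_{0\le t\le H}\Phi_t\ge\Phi_0=1$, and write $\Delta_t=\hat z_t-\hat z_{t-1}$. By Observation \ref{obs:dyadic} and $H<2^L$,
\begin{align}\label{eq:mu}
\sum\nolimits_{t=1}^H\mu_{\nu(t)}^2\le L .
\end{align}

\textit{Estimation errors.} The call in \eqref{eq:S} has error at most $2^{\nu(t)/2}$. So, by Observation \ref{obs:dyadic}, if $(s,t]$ contains no multiple of $2^j$, then
\begin{align}\label{eq:err}
|(\hat z_t-\hat z_s)-(z_t-z_s)|\le2\eta\sum\nolimits_{l<j}2^{l/2}\le5\eta\,2^{j/2}.
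\end{align}
Also $|z_t-z_{t-1}|\le2\eta$ and $10\eta\,2^{j/2}=\theta\mu_j$. We apply \eqref{eq:err} to $(t-1,t]$ with $j=\nu(t)+1$, and to $(s,s'-1]$ for an episode $E\in\mE_\tau$ of level $j$, start $s$ and end $s'$. This gives
\begin{align}\label{eq:err2}
|\Delta_t|\le\theta\mu_{\nu(t)},\qquad|z_{s'}-z_s-\rho_E|\le\theta\mu_j .
\end{align}

\textit{Volumes.} Fix $\tau\in[H]$. A reset of level $j$ at time $t$ starts episodes of total volume at most $2\mu_j^2w_t$. Call the reset \textit{early} if $j>\nu(t)$, and let $V'_\tau$ be the total volume started by early resets before time $\tau$. All other resets have $j=\nu(t)$, and the volume started at time $0$ is at most $2$. By \eqref{eq:mu},
\begin{align}\label{eq:vol}
V_\tau\le V'_\tau+2+2L\Phi^*\le V'_\tau+4L\Phi^* .
\end{align}
We now bound from both sides the gain that the stakes would have on the estimated scores if there were no sampling:
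\begin{align*}
\mG=\sum\nolimits_{E\in\mE_\tau}b_E(\hat z_{s'}-\hat z_s)=\sum\nolimits_{E\in\mE_\tau}b_E(\rho_E+\Delta_{s'}).
\end{align*}

\textit{Lower bound on $\mG$.} The gain $\mG$ is the sum, over vertices and rounds $t\le\tau$, of \eqref{eq:total} times $\Delta_t$. Since $|\Delta_t|\le1$, we have $w_{t-1}\Delta_t\ge w_t-w_{t-1}-w_{t-1}\Delta_t^2$. We use this for the first term of \eqref{eq:total}. For the other terms, it shows that an episode with start $s$ and end $s'$ satisfies
\begin{align*}
\sum_{t=s+1}^{s'}(w_{t-1}-w_s)\Delta_t\ge w_{s'}\,\psi(\hat z_{s'}-\hat z_s)-\sum_{t=s+1}^{s'}w_{t-1}\Delta_t^2,\qquad\psi(x):=1-(1+x)\exp(-x).
\end{align*}
Since $\psi(0)=0$ and $\psi'(x)=x\exp(-x)$, the function $\psi$ is nonnegative, and $\psi(x)\ge\beta_j^2/4=2^{-12}\mu_j^2$ when $|x|\ge\beta_j$. An early reset of level $j$ has $j\ge1$ and ends a level-$j$ episode with $|\hat z_{s'}-\hat z_s|>\beta_j$. For that episode the term $w_{s'}\psi(\cdot)$ is at least $2^{-13}$ times the volume started by the reset. Also $2^{-13}/L=4\theta$, and $\sum_{i,t}w_{t-1}\Delta_t^2\le\theta^2L\Phi^*$ by \eqref{eq:mu} and \eqref{eq:err2}. Altogether,
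\begin{align}\label{eq:lower}
\mG\ge\alpha(\Phi_\tau-1)+4\theta V'_\tau-2\theta^2L\Phi^* .
\end{align}

\textit{Upper bound on $\mG$.} In each round $t$, summing over the active episodes,
\begin{align*}
\sum\nolimits_E\frac{\chi_E}{p_E}b_E(z_t-z_{t-1})=\eta W(\lambda_t-\g_t^\top\x_t)\le0 .
\end{align*}
By \eqref{eq:err2} and Lemma \ref{lem:stakes}, $X_E\le b_E(z_{s'}-z_s)$. Summing the display over $t\le\tau$ thus gives $\sum_{E\in\mE_\tau}(\chi_E/p_E)X_E\le0$. Lemma \ref{lem:sample} then yields $\sum_{E\in\mE_\tau}b_E\rho_E\le2\theta V_\tau+\theta$.

It remains to bound the terms $b_E\Delta_{s'}\le\theta\mu_j\mu_{\nu(s')}w_s$. If $j\ge\nu(s')$, the term is at most $\theta v_E$. For a fixed vertex and a fixed $s'$, the terms with $j<\nu(s')$ sum to at most $3\theta\mu_{\nu(s')}^2w_{s'-1}$, because $w_s\le\exp(1/32)w_{s'-1}$ and $\sum_{j<l}\mu_j\le\frac52\mu_l$. Using \eqref{eq:mu} and then \eqref{eq:vol},
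\begin{align}\label{eq:upper}
\mG\le3\theta V_\tau+3\theta L\Phi^*+\theta\le3\theta V'_\tau+16\theta L\Phi^* .
\end{align}

\textit{Regret and running time.} By \eqref{eq:lower} and \eqref{eq:upper}, every $\tau\in[H]$ satisfies
\begin{align}\label{eq:master}
\alpha(\Phi_\tau-1)+\theta V'_\tau\le17\theta L\Phi^*\le\Phi^*/1000 .
\end{align}
Either $\Phi^*=1$ or we can choose $\tau$ with $\Phi_\tau=\Phi^*$. In both cases $\Phi^*\le2$. Hence $\hat z_H(i)\le\ln(2m)$ for all $i$, and \eqref{eq:err} with $j=L$ gives $z_H(i)\le\ln(2m)+1$. Since $\g_t^\top\x_t\le\lambda_t+1/H$, the regret is at most $1+(\ln(2m)+1)/\eta$, as claimed.

Taking $\tau=H$ in \eqref{eq:master} gives $V'_H\le2/\theta$, so $V_H=O(L)$ by \eqref{eq:vol}. By Lemma \ref{lem:sample}, $\tO(H)$ episodes are kept, and each costs $O(n)$ time. The calls to $\Est$ cost $O(nH+mqHL)$ in total, where their arguments are differences of stored prefix sums. All other work is $O(mL+n)$ per round.
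\end{proof}

The time bound can be made to hold always: if it is exceeded, stop updating and play $\va_1$. The wrapper of Daniely, Gonen and Shalev-Shwartz \cite{DGS} extends the regret bound to all intervals. The appendix gives the short proof.

\begin{lemma}\label{lem:wrap}
For any horizon $N$ there is a learner for adaptively chosen loss vectors in $\ball$ that plays in $\mK_V$, runs in $\tO((m+n)N)$ time, and with probability at least $1-\delta$ has adaptive regret at most $C\sqrt{N}\log(2N)\log(2m)$, where $C$ is a universal constant.
\end{lemma}

\subsection{Optimal adaptive regret}
To remove the logarithmic factors from the regret we follow the plan of \cite{GK22}: OGD runs on points that may be infeasible, and a nearby feasible point is played. The directions that pull the iterate towards $\mK$ now come from the learner of Lemma \ref{lem:wrap} instead of the Frank-Wolfe method. They separate the iterate from $\mK$ only on average, which is enough. The losses passed to the inner learner depend on its own plays, so we need its guarantee against adaptive adversaries even if $f_1,\dots,f_T$ are fixed in advance.

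\begin{algorithm}[!ht]
\KwData{horizon $T$, integer $k$, step size $\eta$, the learner $\mathcal{L}$ of Lemma \ref{lem:wrap} with $N=kT$}
$\y_{1,1}\gets\vz$\\
\For{$t=1,\dots,T$}{
 \For{$l=1,\dots,k$}{
  Let $\vv_{t,l}\in\mK$ be the next play of $\mathcal{L}$\\
  $\h_{t,l}\gets(\y_{t,l}-\vv_{t,l})/\|\y_{t,l}-\vv_{t,l}\|$ (or $\vz$ if the two points coincide)\\
  Give $\mathcal{L}$ the loss vector $-\h_{t,l}$, and set $\y_{t,l+1}\gets\Pi(\y_{t,l}-\eta\h_{t,l}/k)$
 }
 Play $\x_t=\frac1k\sum_{l=1}^k\vv_{t,l}$, observe $\g_t\in\partial f_t(\x_t)$, and set $\y_{t+1,1}\gets\Pi(\y_{t,k+1}-\eta\g_t)$
}
\caption{Online gradient descent over a convex hull}\label{alg:V}
\end{algorithm}

\begin{theorem}\label{thm:V}
Let $\eta=T^{-1/2}$, and let $k=O(\log^4(2mT))$ satisfy $\sqrt{k}\ge C\log(2kT)\log(2m)$. Algorithm \ref{alg:V} plays points of $\mK_V$ and runs in $\tO((m+n)T)$ time. With probability at least $1-\delta$ its adaptive regret is at most $5GR\sqrt{T}$.
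\end{theorem}
\begin{proof}
Feasibility and the running time follow from Lemma \ref{lem:wrap}. Assume that the regret bound of that lemma holds, and fix an interval $I$ and $\vu\in\mK$. Each inner step moves the iterate by at most $\eta/k$, so
\begin{align*}
\|\x_t-\y_{t,k+1}\|\le\eta+\frac1k\sum_{l}\|\y_{t,l}-\vv_{t,l}\|=\eta+\frac1k\sum_l\h_{t,l}^\top(\y_{t,l}-\vu)+\frac1k\sum_l(-\h_{t,l})^\top(\vv_{t,l}-\vu).
\end{align*}
Summed over $t\in I$, the last term is $1/k$ times the regret of $\mathcal{L}$ on an interval. By the choice of $k$ it is at most $\sqrt{T}$. Since $\|\g_t\|\le1$,
\begin{align*}
\sum_{t\in I}\g_t^\top(\x_t-\vu)\le\sum_{t\in I}\Big(\g_t^\top(\y_{t,k+1}-\vu)+\frac1k\sum_l\h_{t,l}^\top(\y_{t,l}-\vu)\Big)+\eta T+\sqrt{T}.
\end{align*}
Telescoping \eqref{eq:ogd} over all steps made during $I$ bounds the sum on the right by $2/\eta+\frac\eta2(T+T/k)\le3\sqrt{T}$.
\end{proof}

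\section{An Algorithm for Polytopes Given by Halfspaces}
In this section $\mK=\mK_H$. As in the SO-based algorithm of \cite{GK22}, each round makes several steps along violated constraints and then one gradient step. We replace the SO by an estimate of $\A\y$ with an explicit error bound.

\subsection{Damped gradient steps with tracking of the constraints}
We estimate the effect on $\A\y$ of a dyadic block of $2^j$ steps from $\tO(2^j)$ columns. If the iterate moves like a random walk, the resulting error is comparable to the effect of a single step. If it moves in a straight line, the error is $2^{j/2}$ times larger. To compensate, at the end of each block we pull the iterate slightly back towards the start of the block. This is the averaging step of the Krasnosel'skii-Mann iteration and of the Lookahead optimizer \cite{ZLHB}, applied at all scales. It produces a negative term in the regret that is proportional to the squared displacement. Negative regret terms were used to bound oracle costs in a different setting in \cite{HHLL}.

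\begin{algorithm}[!ht]
\KwData{bound $N$ on the number of calls, $L=\lfloor\log_2N\rfloor+1$, step size $\eta$, $\zeta=\delta/N$}
\textbf{Initial state:} $\tau=0$, $\y_0=\vz\in\reals^n$, $\vS_0=\vz\in\reals^m$, $\sigma_0=0$\\
\textbf{On a call} $\Step(\h)$:\\
\quad $\tau\gets\tau+1$, \ $\h_\tau\gets\h$, \ $\y'_\tau\gets\Pi(\y_{\tau-1}-\eta\h_\tau)$\\
\quad $\y_\tau\gets\big(L\y'_\tau+\sum_{j=0}^{\nu(\tau)}\y_{\tau-2^j}\big)\big/\big(L+\nu(\tau)+1\big)$, \ $\vd_\tau\gets\y_\tau-\y_{\pi(\tau)}$\\
\quad $\vS_\tau\gets\vS_{\pi(\tau)}+\Est(\vd_\tau,2^{\nu(\tau)})$, \ $\sigma_\tau\gets\sigma_{\pi(\tau)}+\kappa\|\vd_\tau\|\,2^{-\nu(\tau)/2}$
\caption{Damped gradient step}\label{alg:step}
\end{algorithm}

Only the values with indices $2^j\lfloor\tau/2^j\rfloor$, $0\le j<L$, have to be stored.

\begin{lemma}\label{lem:step}
For at most $N$ adaptively chosen calls, Algorithm \ref{alg:step} runs in $\tO((m+n)N)$ time, keeps $\y_\tau\in\ball$, and satisfies the following.
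\begin{enumerate}
\item With probability at least $1-\delta$, $\|\vS_\tau-\A\y_\tau\|_\infty\le\sigma_\tau$ for all $\tau$.
\item For every interval $J$ of calls, every $\vu\in\ball$ and every $\gamma>0$,
\begin{align*}
\sum_{\tau\in J}\Big(\h_\tau^\top(\y_{\tau-1}-\vu)+\gamma\sigma_{\tau-1}\Big)\le\frac4\eta+\frac\eta2\sum_{\tau\in J}\|\h_\tau\|^2+8\gamma\kappa\sqrt{N}+\frac\eta2\gamma^2\kappa^2L^2N .
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Each $\y_\tau$ is a convex combination of points of $\ball$. The running time follows from Lemma \ref{lem:est} and Observation \ref{obs:dyadic}. Item 1 holds by induction on $\tau$ whenever all calls to $\Est$ are accurate.

For Item 2 let $\phi(\y)=\|\y-\vu\|^2$, and consider the potential
\begin{align*}
\Psi_\tau=\phi(\y_\tau)+\frac1L\sum_{j=0}^{L-1}\phi\big(\y_{2^j\lfloor\tau/2^j\rfloor}\big)\in[0,8].
\end{align*}
Write $\nu=\nu(\tau)\le L-1$. From $\Psi_{\tau-1}$ to $\Psi_\tau$, the index in the $j$th summand changes from $\tau-2^j$ to $\tau$ if $j\le\nu$, and is unchanged otherwise. The point $\y_\tau$ is the weighted mean of $\y'_\tau$, with weight $1$, and of the points $\y_{\tau-2^j}$, $j\le\nu$, with weights $1/L$. Therefore
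\begin{align*}
\phi(\y'_\tau)+\frac1L\sum_{j\le\nu}\phi(\y_{\tau-2^j})=\Big(1+\frac{\nu+1}{L}\Big)\phi(\y_\tau)+\|\y'_\tau-\y_\tau\|^2+\frac1L\sum_{j\le\nu}\|\y_{\tau-2^j}-\y_\tau\|^2 .
\end{align*}
Of the squared distances on the right we keep only the one with $j=\nu$, and obtain $\Psi_\tau-\Psi_{\tau-1}\le\phi(\y'_\tau)-\phi(\y_{\tau-1})-\|\vd_\tau\|^2/L$. Let $D=\sum_{\tau\in J}\|\vd_\tau\|^2$. Applying \eqref{eq:ogd} and summing over $J$ gives
\begin{align}\label{eq:neg}
\sum_{\tau\in J}\h_\tau^\top(\y_{\tau-1}-\vu)\le\frac4\eta+\frac\eta2\sum_{\tau\in J}\|\h_\tau\|^2-\frac{D}{2\eta L}.
\end{align}

Next, $\sigma_{\tau-1}=\kappa\sum_{\rho\in\mP(\tau-1)}\|\vd_\rho\|2^{-\nu(\rho)/2}$. By Observation \ref{obs:dyadic}, an index $\rho$ lies in $\mP(\tau-1)$ for at most $2^{\nu(\rho)}$ values of $\tau$. If it does so for some $\tau\in J$, then either $\rho\in J$ or $\rho\in\mP(\min J-1)$. We use the Cauchy-Schwarz inequality for indices of the first kind, and $\|\vd_\rho\|\le2$ for those of the second kind. As $2^L\le2N$,
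\begin{align*}
\sum_{\tau\in J}\sigma_{\tau-1}\le\kappa\sum_{\rho\in J}\|\vd_\rho\|2^{\nu(\rho)/2}+2\kappa\sum_{l<L}2^{l/2}\le\kappa\sqrt{NLD}+8\kappa\sqrt{N}.
\end{align*}
Multiply this by $\gamma$, add \eqref{eq:neg}, and use $\gamma\kappa\sqrt{NLD}\le\frac{D}{2\eta L}+\frac\eta2\gamma^2\kappa^2L^2N$.
\end{proof}

\subsection{The online algorithm}
The constraint steps need not make the iterate feasible. We finish by scaling it towards the origin, and charge the cost of the scaling to the constraint steps, in the spirit of the reductions in \cite{CO18,Mhammedi22}. The variable $c$ in Algorithm \ref{alg:H} records how much scaling the steps of the current round have paid for. The loop stops once this amount certifies feasibility.

\begin{algorithm}[!ht]
\KwData{horizon $T$, integer $k$, an instance of Algorithm \ref{alg:step} with current state $(\y_\tau,\vS_\tau,\sigma_\tau)$}
\For{$t=1,\dots,T$}{
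 $c\gets T^{-1/2}$\\
 \While{$c<1$ \textnormal{and} $c<\max_i\vS_\tau(i)+\sigma_\tau-1$}{
  Let $i$ attain the maximum\\
  $c\gets c+(\vS_\tau(i)+\sigma_\tau-1)/k$\\
  Call $\Step(\va_i/k)$ \tcc*{constraint step}
 }
 Play $\x_t=\max\{1-c,0\}\,\y_\tau$ and observe $\g_t\in\partial f_t(\x_t)$\\
 Call $\Step(\g_t)$ \tcc*{gradient step}
}
\caption{Online gradient descent over an intersection of halfspaces}\label{alg:H}
\end{algorithm}

\begin{theorem}\label{thm:H}
Fix an integer $k\ge1$. Set $N=2kT\lceil\log_2T\rceil$, $L=\lfloor\log_2N\rfloor+1$, $\Gamma=\kappa L\sqrt{N}/k$ and $\eta=1/(\sqrt{T}+\Gamma)$. Algorithm \ref{alg:H} runs in $\tO(k(m+n)T)$ time. With probability at least $1-\delta$, all its plays lie in $\mK_H$ and its adaptive regret is at most
\begin{align*}
GR\Big(6+18\kappa\sqrt{L^3/k}\Big)\sqrt{T}.
\end{align*}
In particular, $k=\Theta(\log^3T)$ gives $O(GR\kappa\sqrt{T})$ in time $\tO((m+n)T)$, and $k=\Theta(\kappa^2\log^3(\kappa T))$ gives $O(GR\sqrt{T})$ in time $\tO(\kappa^2(m+n)T)$.
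\end{theorem}
\begin{proof}
Each pass of the while loop multiplies $c$ by at least $1+1/k$, so $k$ passes at least double it. Hence a round has at most $k\lceil\log_2T\rceil$ passes, and there are at most $N$ calls to $\Step$ in total. This gives the running time. Assume from now on that Item 1 of Lemma \ref{lem:step} holds.

We first check feasibility. Let $c_t$ be the final value of $c$ in round $t$, and let $\tilde\y_t$ be the iterate at that moment. If $c_t\ge1$ then $\x_t=\vz$. Otherwise the stopping rule gives $\va_i^\top\tilde\y_t\le1+c_t$ for all $i$, and so $\va_i^\top\x_t\le1-c_t^2$. In both cases $\x_t\in\mK$ and $\|\x_t-\tilde\y_t\|\le c_t$.

We turn to the regret. Fix an interval $I$ and $\vu\in\mK$, and let $J$ be the interval of calls made during $I$. Suppose call $\tau$ is a constraint step with $\h_\tau=\va_i/k$. Since $\va_i^\top\vu\le1$, the increase of $c$ that precedes the call is
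\begin{align*}
\frac{\vS_{\tau-1}(i)+\sigma_{\tau-1}-1}{k}\le\frac{\va_i^\top\y_{\tau-1}+2\sigma_{\tau-1}-\va_i^\top\vu}{k}=\h_\tau^\top(\y_{\tau-1}-\vu)+\frac2k\sigma_{\tau-1}.
\end{align*}
Together with $\g_t^\top(\x_t-\vu)\le\g_t^\top(\tilde\y_t-\vu)+c_t$ and $\sigma_{\tau}\ge0$, this gives
\begin{align*}
\sum_{t\in I}\g_t^\top(\x_t-\vu)\le\sqrt{T}+\sum_{\tau\in J}\Big(\h_\tau^\top(\y_{\tau-1}-\vu)+\frac2k\sigma_{\tau-1}\Big).
\end{align*}
We apply Item 2 of Lemma \ref{lem:step} with $\gamma=2/k$. Here $\sum_\tau\|\h_\tau\|^2\le T+N\kappa^2/k^2\le T+\Gamma^2$ and $L\ge3$, so the right-hand side is at most
\begin{align*}
\sqrt{T}+\frac4\eta+\frac\eta2(T+\Gamma^2)+\frac{16\Gamma}{L}+2\eta\Gamma^2\le5.5\sqrt{T}+12.5\,\Gamma .
\end{align*}
Finally $\lceil\log_2T\rceil\le L$, so $\Gamma\le\kappa\sqrt{2L^3T/k}$.
\end{proof}

The second choice of $k$ is cheaper than one SO call per round only when $\kappa^2$ is small compared to $\min\{m,n\}$. The next section shows that this dependence on $\kappa$ cannot be avoided by a learner that reads only a small fraction of $\A$.

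\section{Lower Bounds}
We now count only the entries of $\A$ that the learner reads. To treat both descriptions together, we put $\kappa=1$ for $\mK_V$ and assume $\kappa\ge4$ for $\mK_H$.

\begin{theorem}\label{thm:LB}
Let $m,n\ge5000$ and $0<\varepsilon\le1/128$, and fix one of the two descriptions. Suppose a randomized learner reads at most $Q$ entries of $\A$ and, on every instance, with probability at least $0.9$, plays only feasible points and has standard regret at most $\varepsilon GRT$. Then
\begin{align*}
Q=\Omega\big(\min\{mn,\ (m+n)\kappa^2/\varepsilon^2\}\big).
\end{align*}
This holds even if all losses are equal to one function that is known in advance.
\end{theorem}

The proof uses the following observation, which is proved in the appendix.

\begin{observation}\label{obs:probe}
Suppose each of $k$ rows has one marked entry, and the marked columns are independent and uniform in $[n']$. A procedure that adaptively probes at most $Q'$ entries finds at most $2Q'/n'$ marked entries in expectation.
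\end{observation}

\begin{proof}[Proof of Theorem \ref{thm:LB}]
Run the learner with a fixed loss $f$, and let $\bar\x$ be the average of its plays. On every instance, with probability at least $0.9$ the point $\bar\x$ is \textit{good}, meaning that $\bar\x\in\mK$ and $f(\bar\x)\le\min_\mK f+\varepsilon$. Let $n'=n-1$ and
\begin{align*}
k=\big\lfloor\min\{m,\ n'/64,\ (\kappa/(16\varepsilon))^2\}\big\rfloor\ge64 .
\end{align*}
Since $(m+n)\min\{m,n\}\ge mn$, it suffices to show that $Q=\Omega(mk)$ and $Q=\Omega(nk)$.

\textit{The bound $\Omega(mk)$.} Let $\vc=k^{-1/2}\sum_{j\le k}\ve_j$ and $f(\x)=-\vc^\top\x$. We compare the run on a base matrix with the run, using the same coins, on a matrix that is modified in one uniformly random entry $(i,j)\in[m]\times[k]$. The two runs coincide except with probability $Q/(mk)$.

For $\mK_V$, the base matrix is zero and the modified entry is $1$. In the base run $\bar\x=\vz$ with probability at least $0.9$. This point is not good for the modified matrix, whose optimal value is $-k^{-1/2}<-\varepsilon$. Hence $0.9-Q/(mk)\le0.1$.

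For $\mK_H$, every row of the base matrix is $\vc$, and the modification adds $\kappa/2$ to the entry. A good point for the base matrix has $\|\bar\x\|\le1$ and $\vc^\top\bar\x\ge1-\varepsilon$. Let $Z=\{j\le k~|~\bar x_j>1/(4\sqrt{k})\}$. Then $1-\varepsilon\le1/4+\sqrt{|Z|/k}$, so $|Z|\ge k/2$. If $j\in Z$, the modified row has inner product at least $1-\varepsilon+\kappa/(8\sqrt{k})>1$ with $\bar\x$, so $\bar\x$ is infeasible. Hence $0.45-Q/(mk)\le0.1$.

\textit{The bound $\Omega(nk)$.} Draw $j_1,\dots,j_k$ independently and uniformly from $[n']$, and mark the entries $(i,j_i)$. Rows $k+1,\dots,m$ are zero.

For $\mK_H$, let $\va_i=2\ve_n-8\varepsilon\sqrt{k}\,\ve_{j_i}$ for $i\le k$, so that $\|\va_i\|\le2+\kappa/2\le\kappa$, and let $f(\x)=-x_n$. The point with $x_n=1/2+2\varepsilon$, with value $1/(2\sqrt{k})$ in the marked columns and with zeros elsewhere is feasible. So a good point has $\bar x_n\ge1/2+\varepsilon$, and the constraints force $\bar x_{j_i}\ge1/(4\sqrt{k})$ for all $i\le k$. At most $16k$ coordinates are this large. Thus, when $\bar\x$ is good, $16k^2$ further probes find all marked entries. Observation \ref{obs:probe} gives $0.9k\le2(Q+16k^2)/n'$, and so $Q\ge kn'/5$.

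For $\mK_V$, let $\va_i=(\ve_n+\ve_{j_i})/2$ for $i\le k$, and let $f(\x)=\|\x-\ve_n/2\|$. We have $\E\|\frac1k\sum_i\ve_{j_i}\|^2\le1/k+1/n'\le2/k$. So with probability at least $1/2$ the mean of the first $k$ rows has loss at most $1/\sqrt{k}$. Hence with probability at least $0.4$ we have $\bar\x\in\mK$ and $f(\bar\x)\le2/\sqrt{k}$. In that case the first $n'$ coordinates of $\bar\x$ are supported on marked columns, sum to $\bar x_n\ge1/4$, and have norm at most $2/\sqrt{k}$. By the Cauchy-Schwarz inequality at least $l=\lceil k/64\rceil$ of them are nonzero, so $kl$ further probes find at least $l$ marked entries. Observation \ref{obs:probe} gives $0.4\,l\le2(Q+kl)/n'$, and so $Q\ge kn'/400$.
\end{proof}

\begin{corollary}
There is a universal constant $C'$ such that, in the setting of Theorem \ref{thm:LB} and for $\varepsilon\ge C'/\sqrt{T}$, the smallest possible $Q$ is $\tilde\Theta(\min\{mn,(m+n)\kappa^2/\varepsilon^2\})$. This holds both for the standard regret and for the adaptive regret.
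\end{corollary}
\begin{proof}
Only the upper bound remains. With $mn$ reads the set is known, and projected OGD applies. For the other term, split the rounds into $T'=\lceil(C'/\varepsilon)^2\rceil\le T$ blocks of length at most $2T/T'$, and play one point per block. Choose these points by Theorem \ref{thm:V}, or by Theorem \ref{thm:H} with the second choice of $k$, with horizon $T'$ and with the sum of the subgradients of a block as feedback. This reads $\tO((m+n)\kappa^2T')$ entries. An interval consists of whole blocks and at most two partial ones, so the adaptive regret is $O(GR\,(T/T')\sqrt{T'})$. This is at most $\varepsilon GRT$ when $C'$ is large enough.
\end{proof}

\appendix

\section{Proofs of Lemmas \ref{lem:est} and \ref{lem:wrap}}

\begin{proof}[Proof of Lemma \ref{lem:est}]
The $i$th coordinate of one sampled vector has mean $\va_i^\top\vd$ and second moment at most $\|\va_i\|^2\|\vd\|^2$. By Chebyshev's inequality, the average of a group errs by more than $\alpha\|\vd\|/\sqrt{k}$ with probability at most $1/4$. The median errs by this much only if at least half of the groups do. By Hoeffding's inequality this has probability at most $\exp(-q/8)\le\zeta/m$, and we take a union bound over $i$. With an alias table, built in $O(n)$ time, an index is drawn in $O(1)$ time. Each index then costs $O(m)$ time, and the medians cost $O(mq)$.
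\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wrap}]
By padding with zero losses we may assume that $N$ is a power of two. There are fewer than $2N$ dyadic intervals $J=(l2^j,(l+1)2^j]\subseteq[N]$. During each of them run a fresh copy of Algorithm \ref{alg:EW}, with horizon $|J|$, failure probability $\delta/(2N)$, and its time bound enforced. Denote its plays by $\x_t^J$. The total time is $\tO((m+n)N)$.

Give $J$ the rate $\eta_J=1/(4\sqrt{|J|})$ and the initial weight $\omega_J=1$. In round $t$ play the average $\x_t$ of the points $\x_t^J$, $J\ni t$, with weights proportional to $\eta_J\omega_J$. Then multiply each of these $\omega_J$ by $1+\eta_Jr_t^J$, where $r_t^J=\g_t^\top(\x_t-\x_t^J)\in[-2,2]$. The weights stay positive. Their sum does not change, since $\sum_{J\ni t}\eta_J\omega_Jr_t^J=0$. Hence $\omega_J\le2N$ at all times. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\sum_{t\in J}r_t^J\le\ln(2N)/\eta_J+4\eta_J|J|$.

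By Lemma \ref{lem:EW} and a union bound, with probability at least $1-\delta$ the regret on every dyadic $J$ is $O(\sqrt{|J|}\log(2N)\log(2m))$. Any interval is a disjoint union of dyadic intervals with at most two of each length, and summing the geometric series gives the lemma.
\end{proof}

\section{Proof of Observation \ref{obs:probe}}
\begin{proof}
Fix a row $i$, the coins of the procedure, and the marks of the other rows. Until it finds the mark of row $i$, the procedure probes this row along a fixed list of $l\le n'$ distinct columns of $[n']$, ignoring repetitions. It finds the mark with probability $l/n'$. It makes the $p$th probe of the list with probability $1-(p-1)/n'$, so the expected number of probes in row $i$ is at least $l/2$. Thus the probability of finding the mark is at most $2/n'$ times the expected number of probes in the row. It remains to remove the conditioning and sum over $i$.
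\end{proof}

\end{document}
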